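# Sequential detection of rank loss with a nearly square window: a universal run length for finite-variance independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-dimensional data stream may collapse onto a lower-dimensional subspace at an unknown time. We analyze the procedure that monitors the smallest eigenvalue of the sample covariance matrix over a sliding window of $w=p+\nu$ samples, with $\nu\ge0$ fixed and $p\to\infty$. Before the change, the samples are a well-conditioned linear image of independent standardized variables with uniformly integrable squares. These variables may be discrete, heavy-tailed and differently distributed. For every target average run length (ARL) that is superlinear and subexponential in $p$, we find the ARL in closed form with vanishing relative error, and show that the run length is asymptotically geometric. The pre-change law enters only through the trace of its inverse covariance matrix. The main step is a sharp lower-tail formula for the smallest singular value that needs no moment beyond the second. In an explicit low-noise regime, the procedure also attains the Gaussian minimax detection delay to within $o(1)$ samples.

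## I. Introduction

When the parts of a large system begin to move together, as in a swarm that starts to flock, its measurements lose rank. An online detector for this event needs a threshold that controls false alarms. The threshold lies far in the tail of the detection statistic, where a Gaussian model of the data is least reliable.

Xie and Xie [1] proposed monitoring the smallest eigenvalue of a sliding-window sample covariance matrix. Their ARL formula rests on three simplifications: the data are Gaussian, a limit law is used in the far tail, and overlapping windows are treated as independent. The corrections for overlap in [1], [2] concern the largest eigenvalue. Other online covariance detectors, such as [3], [4], use different statistics.

This paper removes all three simplifications for windows of length $w=p+\nu$ with $\nu$ fixed. For data with independent components (Assumption 1), covariance $\Sigma$ and threshold $b$, we prove
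$$
\mathrm{ARL}\sim w+(\nu+1)!\left(\frac{b}{w\,\mathrm{tr}\,\Sigma^{-1}}\right)^{(\nu+1)/2},
$$
provided the second term tends to infinity and is $e^{o(p)}$. This range cannot be enlarged to any exponential rate.

The closest earlier results concern the smallest singular value of a single matrix.

- Tao and Vu [5] proved that its limit law is universal, under a high moment assumption.
- Rudelson and Vershynin [6] bounded its lower tail up to constant factors for sub-Gaussian entries. For square matrices, such bounds hold under second-moment assumptions [7], [8].
- Sah, Sahasrabudhe and Sawhney [9] obtained the sharp tail constant for square matrices with i.i.d. sub-Gaussian entries. This is the asymptotic form of the Spielman–Teng conjecture.

Theorem 1 gives both the limit law and the sharp tail constant under a second-moment condition. It allows rectangular shape, unequal laws and a non-identity covariance. Its range is $e^{-o(p)}$, whereas [9] reaches $e^{-cp}$ with $c$ depending on the law. Theorem 2 then treats the whole sequence of overlapping windows.

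Our proofs use the projection and sampling idea of [5]. They also use the barrier method of [10], [11] with the regularizing shifts of [12], and the arithmetic-structure method of [6] with the random rounding of [8], [13]. The new point is that the projection remains accurate conditionally on a very rare alarm. Each alarm is then essentially decided by a bounded number of recent samples, with a probability that does not depend on the past.

Section II describes the model and the procedure. Section III states the results, and Section IV gives examples. The proofs follow the references.

## II. Setup and detection procedure

### A. Data model

Call an array of real random variables $z_{it}$ *admissible* if its entries are independent, have mean $0$ and variance $1$, and satisfy
$$
\lim_{L\to\infty}\ \sup_{p,i,t}\ \mathbb E\big[z_{it}^2;\,|z_{it}|>L\big]=0. \tag{1}
$$
The laws may depend on $p$, $i$ and $t$. Independent copies of any single standardized variable are admissible.

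**Assumption 1.** Before the change, $x_t=\Lambda z_t\in\mathbb R^p$. The array $(z_{it})$ is admissible, and $\Lambda$ is a deterministic $p\times p$ matrix whose condition number is at most a constant $\kappa$. We write $\Sigma=\Lambda\Lambda^\top$.

After the change-point $\tau$, the samples are independent of each other and of the past. There is an unknown subspace $\mathcal U$ of dimension $d<p$ such that
$$
\mathbb E\langle v,x_t\rangle^2\le\sigma^2\qquad\text{for all unit }v\perp\mathcal U\text{ and all }t>\tau. \tag{2}
$$
The post-change law is otherwise arbitrary. The low-rank problem of [1] has $d=1$ and $\sigma=0$.

### B. Smallest eigenvalue procedure

As in [1], let
$$
\widehat\Sigma_{t-w,t}=\frac1w\sum_{i=t-w+1}^t x_ix_i^\top,\qquad T_2=\inf\{t\ge w:\lambda_{\min}(\widehat\Sigma_{t-w,t})\le 1/b\}.
$$
We rescale the statistic and the threshold:
$$
S_t=\big[w\,\mathrm{tr}(\Sigma^{-1})\,\lambda_{\min}(\widehat\Sigma_{t-w,t})\big]^{1/2},\qquad \varepsilon=\big[w\,\mathrm{tr}(\Sigma^{-1})/b\big]^{1/2}.
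$$
An alarm at time $t$ is the event $\mathcal A_t=\{S_t\le\varepsilon\}$.

### C. Choice of window size $w$

The statistic vanishes identically if $w<p$. Throughout we take $w=p+\nu$ with $\nu\ge0$ fixed, and put
$$
q=\frac{\varepsilon^{\nu+1}}{(\nu+1)!}.
$$
Theorem 3 shows how to choose $\nu$ when the residual noise $\sigma$ is small. We do not treat longer windows. When $w/p$ has a limit above one, even the limit law of the smallest eigenvalue depends on the tails of finite-variance data [14].

## III. Theoretical analysis

The ARL of a stopping rule $T$ is its mean $\mathbb E^\infty[T]$ when there is no change. Until Section III-D, all probabilities refer to this case and Assumption 1 is in force.

### A. Distribution of the smallest eigenvalue

The smallest singular value of an $n\times(n+\nu)$ matrix $Y$ is
$$
s(Y)=\min_{|v|=1}|Y^\top v|=\min_{\dim E=\nu+1}\ \max_{u\in E,\,|u|=1}|Yu|. \tag{3}
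$$
Let $F_k(x)=\mathbb P\{\sqrt k\,s(G)\le x\}$, where $G$ is a standard Gaussian $k\times(k+\nu)$ matrix. We use two known facts. First, $F_k$ converges weakly as $k\to\infty$ to the hard-edge law $F_\infty$ [15]. Second, integrating the bounds on the density of the smallest Wishart eigenvalue in [16] gives
$$
a_ke^{-x^2/2}\le\frac{(\nu+1)!\,F_k(x)}{x^{\nu+1}}\le a_k,\qquad a_k=\Big(\frac2k\Big)^{\frac{\nu+1}2}\frac{\Gamma(\frac{k+\nu+1}2)}{\Gamma(\frac k2)}\longrightarrow1. \tag{4}
$$

**Theorem 1 (Universal law for one window).** *Suppose Assumption 1 holds, $\nu$ is fixed and $p\to\infty$. Then the following hold uniformly in $t\ge w$.*

*(a) If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(p)$, then $\mathbb P(\mathcal A_t)=(1+o(1))\,q$.*

*(b) $S_t$ converges in distribution to $F_\infty$.*

### B. Average run length

**Theorem 2 (Universal run length).** *Suppose Assumption 1 holds, $\nu$ is fixed, $p\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(p)$. Then*
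$$
\sum_{n\ge0}\big|\mathbb P\{T_2=w+n\}-q(1-q)^n\big|\to0,\qquad \mathbb E^\infty[T_2]=(1+o(1))\Big(w+\frac1q\Big).
$$
*In particular, if $\gamma/p\to\infty$ and $\log\gamma=o(p)$, then the threshold*
$$
b=w\,\mathrm{tr}(\Sigma^{-1})\left(\frac{\gamma}{(\nu+1)!}\right)^{2/(\nu+1)} \tag{5}
$$
*gives $\mathbb E^\infty[T_2]\sim\gamma$.*

*Remark.* The condition $\log\gamma=o(p)$ is necessary. Suppose $\log\gamma\ge2ap$ along a subsequence, for some $a>0$. Take $\Lambda=I$ and i.i.d. standardized entries with $\mathbb P\{z_{it}=0\}=e^{-a}$. The first coordinate vanishes throughout a window with probability $e^{-aw}$. Considering disjoint windows gives $\mathbb E^\infty[T_2]\le we^{aw}=o(\gamma)$ along that subsequence, for every threshold.

### C. Temporal dependence of the scan statistics

Consecutive windows share all but one sample. Nevertheless, their alarms behave as independent trials. The following lemmas explain why.

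We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cp}$ for large $p$. Constants may depend on $\nu$, $\kappa$, the rate in (1), and parameters declared fixed. They never depend on time indices.

The first lemma says that near-null vectors have no preferred direction.

**Lemma 1 (Isotropy).** *Let $Y$ be an admissible $m\times n$ matrix with $m,n=p+O(1)$, and fix $\eta>0$.*

*(a) Let $B$ be deterministic and symmetric with $\|B\|\le1$. W.o.p., with constants independent of $B$, every unit $v$ with $|Y^\top v|\le1$ satisfies $|v^\top Bv-\mathrm{tr}B/m|\le\eta$.*

*(b) There is a constant $L$ such that, w.o.p., every such $v$ satisfies $\sum_{i\in J}v_i^2\le\eta$ for all $J$ with $|J|\le m/L$.*

From now on, $\varepsilon$ is bounded and $\log(1/\varepsilon)=o(p)$. Thus $e^{-cp}=o(q)$ for every $c>0$. For the analysis only, define the *smoothed samples*
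$$
y_t=\sqrt{1-h^2}\,z_t+hg_t,\qquad h=\varepsilon/p^2,
$$
where the $g_t$ are independent standard Gaussian vectors. These samples are admissible and have densities.

Fix $K\ge2$, and let $V$ be the $K$-dimensional orthogonal complement of $p-K$ given smoothed samples.

**Lemma 2 (Decay of the characteristic function).** *Let $\psi$ be the characteristic function of a further smoothed sample. There is $c>0$ such that, w.o.p.,*
$$
|\psi(v)|\le e^{-c\min(|v|^2,\,p)}\qquad\text{for all }v\in V\text{ with }|v|\le e^{cp}.
$$

**Lemma 3 (Gaussian comparison on rare events).** *Fix $n\ge K+\nu$ and $\eta>0$. Let $\Xi$ be the $K\times n$ matrix of projections of $n$ further smoothed samples onto $V$, in an orthonormal basis. Let $G$ be a standard Gaussian $K\times n$ matrix. W.o.p.,*
$$
|\mathbb P\{\Xi\in E\mid V\}-\mathbb P\{G\in E\}|\le\eta\,\delta^{\nu+1}
$$
*for every $\delta>0$ and every Borel set $E$ of matrices whose first $K+\nu$ columns have smallest singular value at most $\delta$.*

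Now let $Y$ be a $p\times w$ window of smoothed samples, and let $I$ be a set of $k+\nu$ of its columns. Project these columns onto the orthogonal complement of the other $p-k$. This gives a $k\times(k+\nu)$ matrix $\Xi_I$.

**Lemma 4 (Reduction to a few samples).** *Fix $\eta\in(0,1)$. For every sufficiently large fixed $k$, all large $p$ and all $x\in[\varepsilon/2,2\varepsilon]$:*

*(a) $\mathbb P\{\sqrt p\,s(Y)\le x\}\le(1+\eta)F_k((1+\eta)x)$.*

*(b) For every $I$, $\ \mathbb P\{\sqrt p\,s(Y)\le(1+\eta)x\mid\sqrt k\,s(\Xi_I)\le x\}\ge1-\eta$.*

Let $\mathcal B_t^k=\{\sqrt k\,s(\Xi_I)\le\varepsilon\}$, where the window ends at $t$ and $I$ consists of its $k+\nu$ newest samples.

**Lemma 5 (Alarms are local and isolated).** *If in addition $\varepsilon\to0$, then:*

*(a) $\lim_{k\to\infty}\limsup_{p\to\infty}\sup_t\mathbb P(\mathcal A_t\,\triangle\,\mathcal B_t^k)/q=0$.*

*(b) For each fixed $j\ge1$, $\ \sup_t\mathbb P(\mathcal A_t\cap\mathcal A_{t+j})=o(q)$.*

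### D. Expected detection delay

For a given pre-change law, define the worst-case delay
$$
\mathcal D(T)=\sup\ \mathbb E^\tau[T-\tau\mid T>\tau].
$$
The supremum is over all $\tau\ge0$ with $\mathbb P^\infty\{T>\tau\}>0$, all $d<p$, and all post-change laws satisfying (2).

**Theorem 3 (Delay and minimax optimality).**

*(a) Under (2), if $b\sigma^2<1$, then*
$$
\mathbb E^\tau[T_2-\tau\mid T_2>\tau]\le\max(d+\nu+1,\ w-\tau)+\frac{wb\sigma^2}{1-b\sigma^2}.
$$

*(b) Let $\nu$ be fixed, $p\to\infty$, $\Sigma=I$, $0<\sigma\le1/2$, $\log\gamma=o(p)$, and*
$$
p^4\sigma^{-\nu}\log(1/\sigma)\le\gamma\le(p^2\sigma)^{-(\nu+1)}. \tag{6}
$$
*Choose $b$ by (5) with $2\gamma$ in place of $\gamma$. Under Assumption 1, $\mathbb E^\infty[T_2]\ge\gamma$ for large $p$, and*
$$
\mathcal D(T_2)\le p+\nu+o(1).
$$
*If the pre-change law is $\mathcal N(0,I_p)$, then every stopping rule with $\mathbb E^\infty[T]\ge\gamma$ satisfies*
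$$
\mathcal D(T)\ge p+\nu-o(1).
$$

*Remark.* Suppose $\log(1/\sigma)/\log p\to\infty$ and $\log\gamma/\log(1/\sigma)$ tends to a positive non-integer $r$. Then (6) holds with $\nu=\lfloor r\rfloor$. So when $\log\gamma=o(p)$, the window $w=p+\lfloor r\rfloor$ is asymptotically minimax.

## IV. Examples

*One threshold for different sensors.* Let $\Sigma=I$ and $w=p+1$. Formula (5) becomes $b=p(p+1)\gamma/2$. In the range of Theorem 2, this threshold has ARL asymptotic to $\gamma$ for Gaussian coordinates, random signs, and standardized Student variables with three degrees of freedom. The same holds if the sensors switch among these laws on any deterministic schedule.

*Collapse onto a line.* In the low-rank model of [1], take $w=p$ and $b=p^2\gamma^2$. The ARL is again asymptotic to $\gamma$. Once the window has filled, the change is detected within two samples, whatever its direction and power.

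## Proofs

Lemmas 1–4 do not use the theorems. Theorem 1 uses those lemmas, Lemma 5 uses the proof of Theorem 1, and Theorem 2 uses Lemma 5.

### Proof of Theorem 1

By scaling, assume $\mathrm{tr}\,\Sigma^{-1}=p$. Let $Z$ and $Y$ be the windows of $z$'s and $y$'s ending at $t$. Put $B=(\Lambda^\top\Lambda)^{-1}$. Then $\mathrm{tr}B=p$, the eigenvalues of $B$ lie in $[\kappa^{-2},\kappa^2]$, and
$$
S_t=\sqrt p\,\min_{|v|=1}\frac{|Z^\top v|}{(v^\top Bv)^{1/2}}.
$$
Suppose either $S_t$ or $\sqrt p\,s(Z)$ is at most $3\varepsilon$. Then for large $p$ the minimizers for both quantities satisfy $|Z^\top v|\le1$. By Lemma 1(a), w.o.p. both have $v^\top Bv$ as close to $1$ as we wish.

The Gaussian window has norm at most $3\sqrt p$ w.o.p. Hence $\sqrt p\,|s(Y)-\sqrt{1-h^2}\,s(Z)|\le3\varepsilon/p$. For each fixed $\eta\in(0,1/4)$ we obtain, w.o.p.,
$$
\{\sqrt p\,s(Y)\le(1-\eta)\varepsilon\}\subset\mathcal A_t\subset\{\sqrt p\,s(Y)\le(1+\eta)\varepsilon\}.
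$$
Apply Lemma 4(a) at $x=(1+\eta)\varepsilon$, and Lemmas 3 and 4(b) at $x=(1-2\eta)\varepsilon$. For large fixed $k$,
$$
\begin{aligned}
\mathbb P(\mathcal A_t)&\le(1+\eta)F_k((1+\eta)^2\varepsilon)+o(q),\\
\mathbb P(\mathcal A_t\cap\mathcal B_t^k)&\ge(1-\eta)F_k((1-2\eta)\varepsilon)-o(q).
\end{aligned} \tag{7}
$$
Let $p\to\infty$, then $k\to\infty$, then $\eta\to0$. If $\varepsilon\to0$, (4) gives (a). Taking $\varepsilon$ to be a fixed positive continuity point of $F_\infty$ gives (b). ∎

### Proof of Theorem 2

Fix $k$ and put $\ell=k+\nu$. By Lemma 5(b), uniformly in $t\ge w$,
$$
\mathbb P\{T_2=t\}=\mathbb P(\mathcal A_t,\ T_2>t-\ell)+o(q).
$$
The event $\{T_2>t-\ell\}$ and the subspace defining $\mathcal B_t^k$ depend only on samples up to time $t-\ell$. So Lemma 3 gives
$$
\mathbb P(\mathcal B_t^k,\ T_2>t-\ell)=F_k(\varepsilon)\,\mathbb P\{T_2>t-\ell\}+o(q).
$$
By Theorem 1, $\mathbb P\{T_2>t-\ell\}=\mathbb P\{T_2\ge t\}+O(\ell q)$. Use Lemma 5(a) and (4), and let $k\to\infty$ after $p$. This yields
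$$
\sup_{t\ge w}\big|\mathbb P\{T_2=t\}-q\,\mathbb P\{T_2\ge t\}\big|=o(q).
$$
Thus $u_n=\mathbb P\{T_2\ge w+n\}$ satisfies $u_0=1$ and $u_{n+1}=(1-q)u_n+o(q)$, uniformly in $n$. It follows that $\sup_n|u_n-(1-q)^n|\to0$, and so
$$
\mathbb P\{T_2=w+n\}=q(1-q)^n+o(q)
$$
uniformly in $n$. Summing over $n\le L/q$ and then letting $L\to\infty$ proves convergence in total variation.

These estimates also hold if the procedure is started at any later time. So for large $p$, each block of $M=w+\lceil1/q\rceil$ consecutive samples contains an alarming window with probability at least $1/2$. Disjoint blocks are independent, which gives $\mathbb P\{T_2>jM\}\le2^{-j}$. Hence $T_2/M$ is uniformly integrable, and $\mathbb E^\infty[T_2]=w+1/q+o(M)$. ∎

### Proof of Lemma 1

*Quadratic forms.* Let $y$ be a column of $Y$, and let $M\succeq0$ with $\mathrm{tr}M\le1$. By centered truncation, write $y=y'+y''$. The coordinates of $y'$ are bounded and have variance at most one. By (1), those of $y''$ have variance as small as we wish. Then $\mathbb E\,y''^\top My''$ is small, and
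$$
\mathbb E\,y'^\top My'\le1,\qquad \mathrm{Var}(y'^\top My')\le C\,\mathrm{tr}M^2\le C\|M\|,
$$
where $C$ depends on the truncation level. The triangle inequality for $|M^{1/2}\cdot|$ shows that the variables $y^\top My$ are uniformly integrable. It also shows that, for each $\zeta>0$, $\mathbb P\{y^\top My>1+\zeta\}\to0$ uniformly as $\|M\|\to0$.

Fix a small $\zeta>0$. We can therefore choose $L_0$, and then $\beta\le\zeta/L_0$, so that
$$
\begin{aligned}
\mathbb E\min(L_0,y^\top My)&\ge1-\zeta&&\text{if }\mathrm{tr}M=1,\\
\mathbb P\{y^\top My>1+\zeta\}&\le\zeta/L_0&&\text{if }\mathrm{tr}M\le1\text{ and }\|M\|\le\beta.
\end{aligned} \tag{8}
$$

*Part (a).* After centering and rescaling, assume $\mathrm{tr}B=0$ and $\|B\|\le1$. Start from
$$
H=m(1+2\zeta)(I+\sqrt\zeta B).
$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we have $\mathrm{tr}H^{-1}\le1$. For each column $y$ of $Y$ in turn, perform two steps.

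1. If $\|H^{-1}\|>\beta$, add $\beta^{-1}I$ to $H$. This makes $\|H^{-1}\|\le\beta$ and lowers $\mathrm{tr}H^{-1}$ by at least $\beta/2$.
2. With $R=H^{-1}$, replace $H$ by $H+\zeta^{-1}yy^\top-aI$, where
$$
a=\frac{1-\zeta}{1+2\zeta}\,\min\Big(L_0,\frac{y^\top R^2y}{\mathrm{tr}R^2}\Big)\,\mathbf 1\{y^\top Ry\le1+\zeta\}.
$$

In step 2, the rank-one term lowers the trace of the inverse by $y^\top R^2y/(\zeta+y^\top Ry)$, by the Sherman–Morrison formula. Since $a\|R\|\le\zeta$, subtracting $aI$ preserves positive definiteness and raises that trace by at most $a\,\mathrm{tr}R^2/(1-\zeta)$. By the choice of $a$, $\mathrm{tr}H^{-1}$ never increases. In particular, step 1 acts at most $2/\beta$ times.

Each $a$ lies in $[0,L_0]$. By (8), its conditional mean given the earlier columns is at least $1-5\zeta$. By Azuma's inequality, the $a$'s sum to at least $(1-6\zeta)n$ w.o.p. For a unit $v$ with $|Y^\top v|\le1$, positivity of the final matrix gives
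$$
0<m(1+2\zeta)(1+\sqrt\zeta\,v^\top Bv)+\zeta^{-1}+2\beta^{-2}-(1-6\zeta)n.
$$
Hence $v^\top Bv\ge-9\sqrt\zeta$ for large $p$. Apply the same argument to $-B$, and take $\zeta$ small.

*Part (b).* Apply (a), with $\eta/2$, to the coordinate projection onto each $J$ with $|J|\le m/L$. There are at most $(eL)^{m/L}$ such sets. A union bound applies once $L\ge2/\eta$ is large enough. ∎

### Proof of Lemma 2

Let $j$ range over the $p-K$ samples defining $V$ and the further sample. Let $\tilde y_{ij}$ be the difference of two independent copies of $y_{ij}$. Write $\|x\|_{\mathbb T}=\mathrm{dist}(x,2\pi\mathbb Z)$, and define the deterministic functions
$$
N_j(v)^2=\sum_i\mathbb E\|v_i\tilde y_{ij}\|_{\mathbb T}^2,\qquad N=\min_jN_j.
$$
They are $\sqrt2$-Lipschitz. The inequalities $x\le e^{-(1-x^2)/2}$ for $x\ge 0$ and $1-\cos x\ge2\|x\|_{\mathbb T}^2/\pi^2$ give
$$
|\mathbb Ee^{\mathrm i\langle v,y_j\rangle}|\le e^{-N(v)^2/\pi^2}. \tag{9}
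$$
By (1), there are $s_0,c_1>0$ such that $\mathbb E\|x\tilde y_{ij}\|_{\mathbb T}^2\ge x^2$ for $|x|\le s_0$, and $\mathbb P\{|\tilde y_{ij}|\ge1\}\ge c_1$.

*Short vectors.* Apply Lemma 1(b) with $\eta=1/2$. W.o.p., for all $v\in V$, the coordinates with $v_i^2\le L|v|^2/p$ carry at least half of $|v|^2$. With $a=s_0/\sqrt L$, this gives
$$
N(v)\ge|v|/2\qquad\text{for }v\in V,\ |v|\le a\sqrt p. \tag{10}
$$
Below, products over $j$ run over the samples defining $V$. By Markov's inequality, w.o.p.
$$
\prod_j\big(1+|y_j|/\sqrt p\big)\le6^p. \tag{11}
$$

*Long vectors.* It remains to exclude $v\in V$ with $a\sqrt p\le|v|\le e^{cp}$ and $N(v)\le\alpha\sqrt p$. Here $\alpha<a/2$ is a small constant chosen below, and $c\le\min(1/K,\alpha^2/(4\pi^2))$. The constants $C,C'$ will not depend on $\alpha$.

Assume (10) and (11), and take a shortest such $v$. Let $D$ be the power of two with $D\le|v|<2D$. By minimality and (10),
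$$
N(xv)\ge\min(xD/2,\ \alpha\sqrt p)\qquad(0\le x\le1).
$$
Put $\omega=\alpha/8$ and $r=\omega\sqrt p$. Round the coordinates of $v$ independently and without bias to neighboring points of $\omega\mathbb Z$. The result $u$ satisfies $|u-v|\le r$. So it lies in the deterministic set $\mathcal N_D$ of points $u\in\omega\mathbb Z^p$ such that
$$
|u|\le3D,\qquad N(u)\le2\alpha\sqrt p,\qquad N(xu)\ge\min(xD/4,\ \alpha\sqrt p/2)\quad(0\le x\le1).
$$
Since $\langle y_j,v\rangle=0$, the mean of $\langle y_j,u\rangle^2$ over the rounding is at most $\omega^2|y_j|^2$. Apply Jensen's inequality to the logarithm of the product below, and use (11). Some outcome $u\in\mathcal N_D$ then satisfies
$$
\prod_j\big(1+|\langle y_j,u\rangle|/r\big)\le6^p. \tag{12}
$$

*Probability for one point.* Fix $u\in\mathcal N_D$. By Esseen's concentration inequality and (9), $\langle y_j,u\rangle$ lies in any given unit interval with probability at most
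$$
C\int_0^1e^{-N(xu)^2/\pi^2}dx\le C'/D.
$$
Summing over unit intervals gives $\mathbb E(1+|\langle y_j,u\rangle|/r)^{-2}\le Cr/D$, since $r\ge1$ for large $p$. By independence and Markov's inequality, (12) has probability at most $36^p(Cr/D)^{p-K}$.

*Number of points.* The cubes of side $\omega$ centered at points of $\mathcal N_D$ have disjoint interiors. They lie in $\{|x|\le4D,\ N(x)\le3\alpha\sqrt p\}$. Hence
$$
\omega^p|\mathcal N_D|\le pe^{25p}\max_j\int_{\mathbb R^p}e^{-p|x|^2/D^2-N_j(x)^2/\alpha^2}dx.
$$
The integral factorizes over coordinates. By Jensen's inequality, conditionally on $|\tilde y_{ij}|\ge1$, each factor is at most
$$
\sup_{|\theta|\ge1}\int_{\mathbb R}e^{-px^2/D^2}\,e^{-c_1\|\theta x\|_{\mathbb T}^2/\alpha^2}dx\le C\alpha\Big(1+\frac D{\sqrt p}\Big).
$$
Indeed, the second exponential has period at most $2\pi$ and average at most $C\alpha$. Since $D\ge a\sqrt p/2$, we get $|\mathcal N_D|\le p(C\alpha D/r)^p$.

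So (12) holds for some $u\in\mathcal N_D$ with probability at most $p(C'\alpha)^pD^K\le p(eC'\alpha)^p$. Choose $\alpha$ with $C'\alpha\le e^{-3}$, and sum over the $O(p)$ values of $D$. Together with (9) and (10), this proves the lemma after decreasing $c$. ∎

### Proof of Lemma 3

*Local limit theorem.* Let $\psi$ be the characteristic function of one of the $n$ further samples. Fix $\zeta>0$. We claim that w.o.p.
$$
\int_{V_0}\big|\psi(v)-e^{-|v|^2/2}\big|\,dv\le\zeta \tag{13}
$$
for $V_0=V$ and for every line $V_0\subset V$ through the origin. Split the integral into three regions.

- For $|v|>p/h$, smoothing gives $|\psi(v)|\le e^{-h^2|v|^2/2}$. The contribution is $o(1)$ because $h=e^{-o(p)}$.
- For $R<|v|\le p/h$, Lemma 2 applies. Since $e^{-cp}(p/h)^K\to0$, the contribution is at most $\zeta/3$ for a large fixed $R$.
- For $|v|\le R$, Lemma 1(b) makes $\max_i|v_i|$ as small as we wish. By (1), the characteristic function of each coordinate is $e^{-x^2/2}+o(x^2)$, uniformly as $x\to0$. So the integrand is uniformly small.

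This proves (13).

Let $f$ be the conditional density of the projected sample, and let $\phi$ be the standard Gaussian density on $\mathbb R^K$. By Fourier inversion, $\|f-\phi\|_\infty\le\zeta$, and the same bound holds for all one-dimensional marginals. Moreover,
$$
|f-\phi|\le(f-\phi)+2\min(\zeta,\phi).
$$
It follows that $|f-\phi|$ has total mass at most $\zeta'$, and gives mass at most $2\zeta'x$ to each slab of half-width $x$. Here $\zeta'\to0$ as $\zeta\to0$. For small $\zeta$, both $f$ and $\phi$ satisfy the same two bounds with $1$ in place of $\zeta'$.

*Nearly singular matrices.* Suppose the first $K+\nu$ columns $\xi_j$ have rank $K$ and smallest singular value at most $\delta$. Choose a unit $v$ with $|\langle v,\xi_j\rangle|\le\delta$ for these columns. Select $K-1$ of them whose projections onto $v^\perp$ span the largest volume. By Cramer's rule, each of the other projections is a combination of the selected ones with coefficients in $[-1,1]$. So the other $\nu+1$ columns lie within $K\delta$ of the hyperplane spanned by the selected columns.

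Expand the difference of the two product densities as a telescoping sum of $n$ terms. In absolute value, each term has one factor of the form $|f-\phi|$. For each possible selection, integrate first over the $\nu+1$ columns confined to the slab, and then over the rest. Rank-deficient matrices form a null set. The total over $E$ is therefore at most $C\zeta'\delta^{\nu+1}$, where $C$ depends only on $K,n,\nu$. Take $\zeta$ small. ∎

### Proof of Lemma 4

We use the following consequence of (3). If $M$ is $n\times(n+\nu)$, $W$ is $(n+\nu)\times(\nu+1)$ and $a>0$, then
$$
W^\top W\succeq a^2I_{\nu+1}\quad\Longrightarrow\quad s(M)\le\|MW\|/a. \tag{14}
$$
Also, by Lemma 3 and (4), uniformly in $I$ and $x$,
$$
\mathbb P\{\sqrt k\,s(\Xi_I)\le x\}=(1+o(1))F_k(x). \tag{15}
$$
Put $\ell=k+\nu$, and let $\zeta>0$ be small compared with $\eta$.

*Part (a).* Suppose $\sqrt p\,s(Y)\le x$. Choose a $w\times(\nu+1)$ matrix $U$ with orthonormal columns and $\|YU\|=s(Y)\le1$. Denote its rows by $U_j$, and its submatrix with rows in $I$ by $U_I$.

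Apply Lemma 1(b) to $Y^\top$ with parameter $\zeta$. The set $J=\{j:|U_j|^2>(\nu+1)L/w\}$ has at most $w/L$ elements. Outside an event of probability $e^{-cp}$, we therefore have $U_J^\top U_J\preceq\zeta I_{\nu+1}$.

Choose $I$ uniformly at random, independently of the data. Given the data, the matrix
$$
\frac w\ell\sum_{j\in I\setminus J}U_j^\top U_j
$$
has mean at least $(1-\zeta)I_{\nu+1}$. Each entry has variance at most $(\nu+1)^2L^2/\ell$. For large $k$, Chebyshev's inequality and $\ell/w\ge k/p$ show that
$$
U_I^\top U_I\succeq(1-2\zeta)\frac kp\,I_{\nu+1}
$$
with conditional probability at least $1-\zeta$.

The projection defining $\Xi_I$ annihilates the columns outside $I$, so $\|\Xi_IU_I\|\le\|YU\|=s(Y)$. By (14),
$$
(1-\zeta)\big(\mathbb P\{\sqrt p\,s(Y)\le x\}-e^{-cp}\big)\le\mathbb P\{\sqrt k\,s(\Xi_I)\le x/\sqrt{1-2\zeta}\}.
$$
Now apply (15), which holds equally at this slightly larger threshold.

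*Part (b).* Fix $I$, and condition on $\mathcal B=\{\sqrt k\,s(\Xi_I)\le x\}$. Choose an $\ell\times(\nu+1)$ matrix $W_I$ with orthonormal columns and $\|\Xi_IW_I\|=s(\Xi_I)$, as a measurable function of $\Xi_I^\top\Xi_I$. Complete it to a $w\times(\nu+1)$ matrix $W$ by least squares:
$$
W_{I^c}=-Y_{I^c}^{+}\,Y_IW_I.
$$
Here $Y_I$ and $Y_{I^c}$ are column submatrices, and $+$ denotes the pseudoinverse. Then $\|YW\|=s(\Xi_I)$. By (14), it suffices to bound $W^\top W$ from below.

Fix distinct $j,j'\notin I$. Project columns $j,j'$ and those in $I$ onto the orthogonal complement of the remaining $p-k-2$ columns. Write the result as $[P,Q]$, where $P$ has two columns.

Projecting $Q$ off the span of $P$ recovers $\Xi_I$, up to a change of orthonormal basis. Thus $[P,Q]$ determines $\mathcal B$ and $W_I$, and $\mathcal B$ implies $s([P,Q])\le x/\sqrt k$. Eliminating the other regressors in the least-squares problem gives
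$$
\begin{pmatrix}W_j\\W_{j'}\end{pmatrix}=-P^+QW_I.
$$
By Lemma 3 with $K=k+2$, and by (4), the law of $[P,Q]$ given $\mathcal B$ is within $o(1)$ in total variation of its Gaussian counterpart. This is uniform in $j,j'$.

In the Gaussian case, $P$, the coordinates of $Q$ in the span of $P$, and $\Xi_I^\top\Xi_I$ are independent. So given $\mathcal B$, the two rows have the law of $(P^\top P)^{-1/2}G$, where $G$ is an independent standard Gaussian $2\times(\nu+1)$ matrix. As $k\to\infty$, $P^\top P/k\to I_2$ in probability. Letting first $p\to\infty$ and then $k\to\infty$, we conclude that $\sqrt k(W_j,W_{j'})$ given $\mathcal B$ converges to a pair of independent standard Gaussian row vectors, uniformly in $j,j'$.

For a row vector $u$, let $\Psi(u)=u^\top u\,\min(1,L_1/|u|^2)$. This function is bounded and continuous. Choose $L_1$ so that $\mathbb E\Psi(g)\succeq(1-\zeta)I_{\nu+1}$ for a standard Gaussian row $g$. Expanding the square and using the convergence of pairs gives
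$$
\mathbb E\Big[\Big\|\frac1{p-k}\sum_{j\notin I}\Psi(\sqrt k\,W_j)-\mathbb E\Psi(g)\Big\|_F^2\ \Big|\ \mathcal B\Big]\to0
$$
in the same order of limits. Since $\Psi(u)\preceq u^\top u$, we have $W^\top W\succeq(1-3\zeta)(p/k)I_{\nu+1}$ with conditional probability at least $1-\eta$. Now (14) proves (b). ∎

### Proof of Lemma 5

Part (a) follows from (7), (15) and (4).

For (b), fix $k\ge\max(j,2)$ and put $K=k+j$. The samples with indices $t-w+j+1,\dots,t-k-\nu$ are projected out in both $\mathcal B_t^k$ and $\mathcal B_{t+j}^k$. There are $p-K$ of them. Project the other samples of the two windows onto their orthogonal complement, in time order. This gives a $K\times(K+\nu+j)$ matrix.

On $\mathcal B_t^k\cap\mathcal B_{t+j}^k$, both its first and its last $K+\nu$ columns have smallest singular value at most $\delta=\varepsilon/\sqrt k$. We show that this event has probability $o(\delta^{\nu+1})$ for a Gaussian matrix of this fixed size.

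Condition on the first block having smallest singular value at most $\delta$, an event of probability $O(\delta^{\nu+1})$. The ordered singular values of the block have density proportional to
$$
\prod_i s_i^\nu e^{-s_i^2/2}\prod_{i<i'}(s_i^2-s_{i'}^2).
$$
Its singular frames are uniformly distributed and independent of these values. By dominated convergence, as $\delta\to0$ the conditioned block converges in law to a matrix of rank $K-1$ with uniformly distributed row space. Any $K-1$ columns of this limit are almost surely linearly independent.

The last $K$ columns of the whole matrix consist of $K-j$ columns of the first block and $j$ independent Gaussian columns. In the limit they are almost surely linearly independent. So the conditional probability that the last block has smallest singular value at most $\delta$ tends to zero.

Lemma 3 now gives $\mathbb P(\mathcal B_t^k\cap\mathcal B_{t+j}^k)=o(q)$. Use (a) and let $k\to\infty$. ∎

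### Proof of Theorem 3

*Part (a).* At time $t_0=\max(w,\tau+d+\nu+1)$, the window contains at most $p-d-1$ pre-change samples. Condition on the pre-change data. Choose a unit $v$ orthogonal to these samples and to $\mathcal U$. By (2), $\mathbb E\,v^\top\widehat\Sigma_{t_0-w,t_0}v\le\sigma^2$. By Markov's inequality, this window fails to alarm with probability at most $b\sigma^2$. The same bound holds independently for the windows ending at $t_0+w,t_0+2w,\dots$. Summing a geometric series proves (a).

*Part (b), upper bound.* Theorem 2 gives $\mathbb E^\infty[T_2]\sim2\gamma$. By (5) and (6), $wb\sigma^2=O(1/p)$. Apply (a) with $d\le p-1$.

*Part (b), lower bound.* We combine the blocking argument of [17] with a second-moment calculation as in [18]. Put $n=p+\nu-1$. There is a multiple $\tau$ of $n$ with $\mathbb P^\infty\{T>\tau\}>0$ and
$$
\mathbb P^\infty\{T\le\tau+n\mid T>\tau\}\le n/\gamma.
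$$
Otherwise we would have $\mathbb E^\infty[T]<n\sum_{i\ge0}(1-n/\gamma)^i=\gamma$.

Let the post-change law be $\mathcal N(0,I-(1-\sigma^2)uu^\top)$, with $u$ uniform on the unit sphere. For each $u$ it satisfies (2). Let $\mathcal L$ be the likelihood ratio of $x_{\tau+1},\dots,x_{\tau+n}$, averaged over $u$. With $u'$ an independent copy of $u$, a Gaussian integral gives
$$
\mathbb E^\infty\mathcal L^2=\mathbb E\big(1-(1-\sigma^2)^2\langle u,u'\rangle^2\big)^{-n/2}.
$$
The density of $\langle u,u'\rangle$ is at most $\sqrt p\,(1-x^2)^{(p-3)/2}$. Also $1-(1-\sigma^2)^2x^2\ge\max(1-x^2,\sigma^2)$. Therefore
$$
\mathbb E^\infty\mathcal L^2\le\sqrt p\int_{-1}^1\max(1-x^2,\sigma^2)^{-(\nu+2)/2}dx\le C\sqrt p\,\sigma^{-\nu}\log(1/\sigma).
$$
The variable $\mathcal L$ is independent of $\{T>\tau\}$. By the Cauchy–Schwarz inequality and (6), the average over $u$ of $\mathbb P^\tau\{T\le\tau+n\mid T>\tau\}$ is at most
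$$
\Big(\frac n\gamma\,\mathbb E^\infty\mathcal L^2\Big)^{1/2}\le Cp^{-5/4}.
$$
For some $u$, the conditional delay is therefore at least $(n+1)(1-Cp^{-5/4})=p+\nu-o(1)$. ∎
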